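# Rationalisable Offers and Correlated Equilibria in the Multi-Proposer-Multi-Responder Ultimatum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Proposer-Multi-Responder Ultimatum Game, $K\ge2$ proposers compete for $L\ge2$ responders. When rewards are equal and responders play their evolutionarily stable strategy, the proposers are known to have one non-degenerate pure equilibrium, with a common offer $s^*$. We derive this prediction without assuming equilibrium among the proposers. Under any minimum offer in $(0,s^*]$, only $s^*$ survives iterated elimination of strictly dominated offers, and replicator dynamics converge to it from full-support initial states. Without a minimum, and with responders spreading evenly when all offers vanish, the rationalisable offers are exactly $(0,s^*]$, yet the correlated equilibrium is still unique. The uniqueness and convergence results extend to the active proposers under unequal rewards if $K=2$, or if an explicit condition excludes dominant and nearly inactive proposers. A four-proposer example shows that some condition is needed.

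## Introduction

The Ultimatum Game (UG) of Güth et al. [1] asks how a reward is divided when one player proposes a split and the other can only take it or leave it. Subgame perfection leaves the responder with essentially nothing. Krakovská, Hanel and Broom [2] showed that competition on both sides changes this. In their Multi-Proposer-Multi-Responder (MPMR) UG, $K\ge2$ proposers with unit rewards face $L\ge2$ responders who play an evolutionarily stable strategy (ESS). Their main theorem says that in a pure subgame-perfect equilibrium with positive offers, every proposer offers

$$s^*=\frac{L(K-1)^L}{K^{L+1}-(K-1)^{L-1}\big((K-1)K+L\big)}.\tag{1}$$

They suggest the resulting payoffs as benchmarks of fairness.

Economists know the same game as the finite directed search model (see Peters [3] and the survey by Wright et al. [4]). Burdett et al. [5] obtained (1) in terms of prices. Galenianos and Kircher [6] proved that pure equilibria exist with heterogeneous firms, and Kim and Camera [7] gave a uniqueness theorem for heterogeneous sellers facing symmetric buyers. Norman [8] showed that prices are strategic complements, and equilibrium is unique, in a class of models that includes Poisson numbers of traders.

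Uniqueness of Nash equilibrium does not tell us what proposers do if they misjudge their rivals, observe correlated signals, or imitate successful offers. The first two possibilities are captured by rationalisability [9, 10] and correlated equilibrium [11]. In supermodular games, Milgrom and Roberts [12] show that a unique equilibrium is also the only rationalisable outcome. Their theorem does not apply here: already with three proposers, a best reply can fall when a rival's offer rises.

In this paper we determine the rationalisable offers and the correlated equilibria of the equal-reward game for all $K,L\ge2$. We also prove global convergence of replicator dynamics under a minimum offer, and treat a wide class of unequal rewards. To our knowledge these results are new.

Several ideas are borrowed. We examine the extreme surviving strategies as in [12], and use a local form of the complementarity studied in [8]. Correlated equilibria of Bertrand competition were analysed by Wu [13] and by Jann and Schottmüller [14]. The passage from iterated dominance to evolutionary convergence follows Samuelson and Zhang [15] and Heifetz et al. [16].

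We first define the model and illustrate the argument with two proposers and two responders. We then describe the general results and discuss their bearing on fairness. Formal statements and proofs are in the Supplementary Information.

## The Model

Proposer $i\in\{1,\dots,K\}$ holds a reward $v_i>0$ and offers $s_i\in[\delta,v_i]$, where $\delta\ge0$ is the *minimum offer*. The game of [2] has $v_i=1$ and $\delta=0$. Each responder sees all offers and independently selects a proposer. A selected proposer trades with one of its visitors, drawn uniformly. Unmatched players get nothing.

For $s\ne0$ the responders play the ESS $p(s)$ recalled below. At $s=0$ we set $p_i=1/K$, which excludes the degenerate equilibria of [2] in which responders coordinate on zero offers. Proposer $i$ earns

$$\Pi_i(s)=(v_i-s_i)\,m(p_i(s)),\qquad m(p)=1-(1-p)^L.$$

We call $i$ *active* if $p_i>0$, and write $q=1-p$ throughout.

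A family of non-empty sets $X_i\subseteq[\delta,v_i]$ is *self-justifying* if every $x\in X_i$ is a best reply to some belief on $\overline X_{-i}=\prod_{j\ne i}\overline{X_j}$. A belief is any probability measure, possibly correlated, and the bar denotes closure. An offer is *rationalisable* if it belongs to such a family.

For $\delta>0$ the game is compact and continuous. By the standard minimax and compactness argument, the rationalisable offers are then those that survive iterated elimination of offers strictly dominated by mixed strategies.

A distribution of offer profiles is a *correlated equilibrium* if, for each $i$, almost every $s_i$ is a best reply to the conditional distribution of $s_{-i}$ given $s_i$. Mixed Nash equilibria are the case of independent offers.

## Two Proposers and Two Responders

Take $K=L=2$ and unit rewards. The best reply to an offer $y>0$, computed in [2], is

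$$\beta(y)=\frac{y^2+4y}{5y+2}=y+\frac{2y(1-2y)}{5y+2}.$$

This function is increasing, payoffs are single-peaked, and the offer $3/4$ always earns something. Hence best replies to beliefs on $[y,y']$ lie in $[\beta(y),\beta(y')]$. For $0<\delta\le1/2$, iteration shrinks $[\delta,1]$ to $s^*=1/2$.

For $\delta=0$ the lower end never moves. Since $\beta$ maps $(0,1/2]$ onto itself, every low offer is justified by a still lower one. Uniqueness of correlated equilibrium therefore needs a separate argument near zero.

## K Proposers and L Responders

### Responders' Strategy

Let $f(p)=m(p)/p=\sum_{k=0}^{L-1}q^k$. By Theorem 2 of [2], the ESS at $s\ne0$ is the unique probability vector such that, for some $C=C(s)$,

$$s_if(p_i)=C\ \text{ if }p_i>0,\qquad Ls_i\le C\ \text{ if }p_i=0.\tag{2}$$

Each responder earns $C/L$. Let $\varphi(x)=f^{-1}(1/x)$ on $[1/L,1]$ and $\varphi=0$ on $[0,1/L]$. Then $p_i=\varphi(s_i/C)$, where $C\ge\max_i s_i$ is the unique solution of $\sum_i\varphi(s_i/C)=1$. This defines $p$ and $C$ on $[0,\infty)^K\setminus\{0\}$ and gives the following properties, which we use freely.

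- Both $p$ and $C$ are continuous. Scaling all offers scales $C$ and leaves $p$ unchanged.
- $C$ is non-decreasing in every offer. The probability $p_i$ is non-decreasing in $s_i$ and non-increasing in the other offers.
- Moving an inactive offer within $[0,C/L]$ changes neither $p$ nor $C$.

When $s_j$ rises with $0<p_j<1$, the value $C$ rises strictly and each rival drops out at most once. Between these finitely many exits $p$ and $C$ are smooth, and each active $k$ satisfies

$$dp_k=w(p_k)\,(d\log s_k-d\log C),\qquad w=-f/f'.\tag{3}$$

### Proposers' Strategy

Put $e=m'/f$ and $a(p)=w(p)-p$. For a set $B$ of proposers define

$$T_i^B(s)=v_i\,e(p_i)\left(1-\frac{p_i}{1+\sum_{k\in B\setminus\{i\}}a(p_k)}\right).\tag{4}$$

The *target offer* $T_i(s)$ is $T_i^B(s)$ with $B$ the set of proposers active at $s$.

Suppose that only $s_i$ varies and $0<p_i<1$. Let $W$ be the sum of $w(p_k)$ over the active rivals. Between exits, (3) gives $dp_i=W\,d\log C$. Since $\Pi_i=v_im(p_i)-Cp_i$, we obtain

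$$\frac{dp_i}{d\log s_i}=\Big(\frac1{w(p_i)}+\frac1W\Big)^{-1},\qquad \frac{d\Pi_i}{dp_i}=f(p_i)\Big(1+\frac{p_i}{W}\Big)(T_i-s_i).\tag{5}$$

So an active proposer gains by moving towards the target.

The target jumps down when a rival drops out, and this destroys complementarity. Take $K=3$, $L=2$, unit rewards and $s=(8/15,8/15,2/5)$, where proposer 3 is about to enter. Proposer 1's target jumps there from $7/12$ to $1/2$, across the current offer. For $s_2$ near $8/15$, the best reply therefore keeps proposer 3 just out. It solves $1/s_1+1/s_2=15/4$ and decreases in $s_2$.

Nevertheless, for unit rewards and all $K,L\ge2$, Theorem 2 in the Supplementary Information gives a complete answer:

- if $0<\delta\le s^*$, the only rationalisable offer is $s^*$;
- if $\delta=0$, the rationalisable offers are exactly $(0,s^*]$;
- in both cases, all proposers offering $s^*$ is the only correlated equilibrium.

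For unequal rewards, let $z$ be a pure equilibrium of the game with $\delta=0$. Write $p^*=p(z)$, $U=C(z)/L$ and $P=\max_ip_i^*$. We call $z$ *regular* if

$$P\le\tfrac12\quad\text{and every }j\text{ satisfies}\quad Lp_j^*\ge2P\ \text{ or }\ v_j<(1-P)U.\tag{6}$$

In words, nobody holds more than half the market, and everybody is clearly in it or clearly out of it. If $K=2$ or $z$ is regular, both uniqueness statements hold for the active proposers (Theorem 1). Replicator dynamics then converge under a positive, non-binding minimum offer (Theorem 3).

Regularity can be checked from the rewards (Proposition 1). For $K,L\ge3$ it is enough that

$$\frac{\max_iv_i}{\min_iv_i}\le\Big(\frac K{K-1}\Big)^{L-3}.\tag{7}$$

It also holds in all sufficiently large replicas of any market, unless some reward equals the responders' limiting payoff.

## Discussion

For unit rewards and $K=cL\to\infty$, the responders' equilibrium payoff tends to $\exp(-1/c)$. This is the source of the fairness estimates of 36.8% and 31.8% in [2]. With no minimum offer, common knowledge of rationality makes the equilibrium payoff only a ceiling. Any non-binding positive minimum, however small, makes it exact.

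In the same limit, the right side of (7) tends to $\exp(1/c)$. This is also the ratio beyond which a single poorer proposer is priced out by identical rivals, so (7) allows substantial inequality.

The results have two limits. First, some condition such as (6) is needed. Proposition 2 gives a market with a unique pure equilibrium, in which everyone is active, and a correlated equilibrium in which every offer is random. We do not claim that (6) is the weakest possible condition.

Second, uniqueness does not extend to coarse correlated equilibria [17], where a proposer can deviate only before seeing the signal. With equal rewards and $\delta=0$, it fails for every $K$ and $L$ (Proposition 3).

## Conclusions

Given evolutionarily stable responders, the offer (1) does not depend on proposers using pure strategies or acting independently. With a minimum offer in $(0,s^*]$, it does not depend on correct forecasts either, and selection reaches it from full-support initial states. With unequal rewards, a nearly inactive proposer can break uniqueness. Describing all correlated equilibria in that regime remains open.

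---

# Supplementary Information

We first prove the uniqueness theorems, then convergence of the replicator dynamics, and finally the two negative results. Throughout, $K,L\ge2$.

## General Case

### Target Offers

We begin with elementary properties of the functions in (3) and (4).

**Lemma 1.** *On $[0,1]$:*

*(a) $f$ is convex and $f'\le-1$.*

*(b) $a$ and $e$ are non-negative and strictly decreasing, with $e(0)=1$ and $e(1)=0$.*

*(c) $w(p)\ge\max\{p,\,2q/(L-1)\}$ and $|w'|\le1$.*

*(d) If $p\le\tilde p<1$, then $f(p)/f(\tilde p)\le(q/\tilde q)^{(L-1)/2}$.*

*Proof.* Part (a) follows from $f=\sum_{k<L}q^k$. Since $m'=f+pf'$, we have

$$a=\frac{m'}{-f'}=\frac{L}{\sum_{k=1}^{L-1}kq^{k-L}},\qquad e=\frac{L}{\sum_{k=0}^{L-1}q^{-k}},$$

extended by zero at $q=0$. This gives (b), and also $w\ge p$ and $w'\le1$. Convexity gives $w'=-1+ff''/(f')^2\ge-1$.

The ratio $q/w$ is the mean of $k\in\{0,\dots,L-1\}$ under the non-increasing weights $q^k$, so it is at most $(L-1)/2$. This completes (c). Integrating $-(\log f)'=1/w\le(L-1)/(2q)$ gives (d). ∎

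Consequently, $T_i^B$ is continuous on $s\ne0$, invariant under scaling, and non-decreasing in $B$. Moreover,

$$v_i\,e(p_i)\,q_i\le T_i\le v_i\,e(p_i),\tag{8}$$

and the upper bound is strict for $0<p_i<1$. Let $T_i^+$ and $T_i^-$ be the upper and lower semicontinuous envelopes of $T_i$. The bounds in (8) are continuous, so they hold for $T_i^\pm$ too.

The next lemma shows that exits are the only obstacle to complementarity.

**Lemma 2.**

*(a) Fix $s_{-i}$ and an interval of positive offers on which $i$ is active. Then $\Pi_i$ increases strictly if $T_i>s_i$ throughout, and decreases strictly if $T_i<s_i$ throughout.*

*(b) Let $i\in B$, $s_i=\tilde s_i>0$ and $s_k\le\tilde s_k$ for $k\in B$. If nobody outside $B$ is active at $s$ or $\tilde s$, then $T_i^B(s)\le T_i^B(\tilde s)$.*

*(c) If $i$ is active at $s\ne0$ and $T_i(s)=s_i$, then $\Pi_i(\cdot,s_{-i})$ is non-decreasing up to $s_i$ and has its unique maximum there.*

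*Proof.* (a) This follows from (5) and continuity. Where $p_i=1$, we have $T_i=0$ and $\Pi_i=v_i-s_i$, in agreement with the claim.

(b) Set the offers outside $B$ to zero and raise one offer $s_j$, $j\in B\setminus\{i\}$, at a time. The value $T_i^B$ is constant while $i$ or $j$ is inactive. By continuity, it suffices to consider a stretch between exits on which both are active.

Let a dot denote $d/d\log C$. Write $p=p_i$, $w=w(p_i)$ and $W=\sum_{k\in B\setminus\{i\}}w(p_k)\ge q$. Then $T_i^B=v_ie(p)W/(W+p)$. We have $\dot p=-w$ by (3), and $(\log e)'=1/w-(L-1)/q$. Hence

$$\frac{d\log T_i^B}{d\log C}=\frac{(L-1)w}{q}-1+\frac{w+p\dot W/W}{W+p}.\tag{9}$$

If $L=2$, then $w=2-p$, $\dot W=-w$ and $W\ge1$, so (9) is non-negative.

Let $L\ge3$. By (3), $\dot p_k=-w(p_k)$ for active $k\ne j$, so $0\le\dot p_j\le w+W$. Since $|w'|\le1$, we get $\dot W\ge-w-2W$. Using $w\ge p$, $W\ge q$ and $W+p\ge1$, the last term of (9) is at least $-pw/q-p$. Thus (9) is at least

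$$\frac{(L-1-p)\,w}{q}-(1+p).$$

For $p\le1/2$, the bound $w\ge2q/(L-1)$ makes this at least $1-2p\ge0$. For $p\ge1/2$, the bound $w\ge p$ makes it at least $(2p-1)/q\ge0$.

(c) Let $x<\tilde x$ be active offers of $i$, and let $B$ be the active set at $(x,s_{-i})$. It contains the active set at $(\tilde x,s_{-i})$. By scaling and (b),

$$T_i(\tilde x,s_{-i})\le T_i^B(\tilde x,s_{-i})=T_i^B\big(x,\tfrac x{\tilde x}s_{-i}\big)\le T_i(x,s_{-i}).$$

So the target minus the offer is strictly decreasing over the active offers. Inactive offers earn zero, and (a) finishes the proof. ∎

### Proposers' Rationalisable and Correlated Strategies

We need two more lemmas. The first tests the extreme offers of a self-justifying family $X$. Write $\overline X=\prod_j\overline{X_j}$, and call $i$ *secure* if some feasible offer earns $i$ a positive payoff against every point of $\overline X_{-i}$.

**Lemma 3.** *Let $X$ be self-justifying. Neither of the following can occur.*

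*(a) The number $b=\sup X_i$ exceeds $\delta$, and every $s\in\overline X$ with $s_i=b$ has $p_i(s)>0$ and $T_i^+(s)<b$.*

*(b) Proposer $i$ is secure, $b=\inf X_i$ is positive, and every $s\in\overline X$ with $s_i=b$ has $T_i^-(s)>b$.*

*Proof.* (a) By compactness, $p_i>0$ and $T_i<s_i$ on $[b-\eta,b]\times\overline X_{-i}$ for some $0<\eta<b-\delta$. By Lemma 2(a), the offer $b-\eta$ beats every offer in $(b-\eta,b]$ under every belief. This interval meets $X_i$, a contradiction.

(b) Best replies earn a positive payoff, so $b<v_i$. By compactness, $T_i>s_i$ on $[b,b+\eta]\times\overline X_{-i}$ for some $0<\eta<v_i-b$. Take $x\in X_i\cap[b,b+\eta)$. Under the belief that justifies it, $x$ is active with positive probability. The offer $b+\eta$ earns strictly more whenever $x$ is active, and no less otherwise. This is again a contradiction. ∎

The second lemma keeps correlated equilibria away from the origin.

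**Lemma 4.** *Let $\delta=0$. There is $d>0$ such that $\max_is_i\ge d$ almost surely in every correlated equilibrium.*

*Proof.* Let $v=\min_iv_i$ and $\gamma=\min\{1/K,\ \tfrac12\min w\}>0$. Choose

$$0<d<\min\{v\,e(1/2)/2,\ 2^{-L}\gamma v/K\},$$

and put

$$D(s)=\sum_i\big[\Pi_i(\max\{s_i,d\},s_{-i})-\Pi_i(s)\big].$$

A correlated equilibrium has $\mathbb ED\le0$. It therefore suffices to show that $D\ge0$, with strict inequality when all offers are below $d$.

Suppose that some offer is at least $d$, and let $s_i<d$. While $i$ raises its offer to $d$, we have $p_i\le1/2$, so $T_i>d$ by (8). Its payoff does not fall, and $D(s)\ge0$.

Now suppose that all offers are below $d$, and put $\tilde p_i=p_i(d,s_{-i})\ge p_i$. The $i$th term of $D$ equals

$$(v_i-d)\big(m(\tilde p_i)-m(p_i)\big)-(d-s_i)\,m(p_i).$$

Let $k$ make the lowest offer, so that $p_k\le1/K\le\tilde p_k$. We claim that

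$$\tilde p_k-p_k\ge\gamma(1-s_k/d).$$

If $p_k=0$ or $\tilde p_k=1$, the left side is at least $1/K$. This includes the case $s=0$. Otherwise, integrating (5) gives $\tilde p_k-p_k\ge\gamma\log(d/s_k)$, which implies the claim.

Finally, $m(\tilde p_k)-m(p_k)\ge q_k^{L-1}(\tilde p_k-p_k)\ge2^{1-L}(\tilde p_k-p_k)$ and $v_k-d\ge v/2$. Hence

$$D(s)\ge(d-s_k)\big(2^{-L}\gamma v/d-K\big)>0.\qquad∎$$

We can now prove the main theorem.

**Theorem 1.** *Let $z$ be a pure equilibrium of the game without a minimum offer, with active set $S$. Assume that $K=2$ or that $z$ is regular. Let $\delta\ge0$ be non-binding, meaning $\delta\le z_i$ for $i\in S$ and $\delta\le v_j$ for all $j$.*

*(a) If $\delta>0$, the only rationalisable offer of each $i\in S$ is $z_i$.*

*(b) In every correlated equilibrium, including when $\delta=0$, each $i\in S$ offers $z_i$ almost surely.*

*In both cases the proposers outside $S$ are inactive.*

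*Proof.* We have $z\ne0$, since a tiny offer against zero offers wins all responders. No $p_i^*$ equals one, since then $T_i^+(z)=0$ and lowering $z_i$ would pay. So for $K=2$ both proposers are active.

Each $i\in S$ has $U<z_i<v_i$; the upper bound holds because a slightly lower offer stays active. In the regular case, (6) therefore gives $Lp_i^*\ge2P$ on $S$ and $v_j<(1-P)U$ outside $S$.

In both cases the active set is constant near $z$, and Lemma 2(a) gives $T_i^S(z)=z_i$ for $i\in S$. From now on we replace $z_j$ by zero for $j\notin S$, which affects none of these facts. By (8), for $i\in S$,

$$(1-P)\,v_ie(p_i^*)\le z_i<v_ie(p_i^*),\qquad U<v_i(q_i^*)^{L-1}.\tag{10}$$

We will use two inequalities valid for $0\le P\le1/2$:

$$(1-2P/L)^{L-1}\le1-P,\qquad f(2P/L)/L\le(1-P)^{(L-1)/(2L)}.\tag{11}$$

The left sides are convex, the right sides are concave, and equality holds at $P=0$. So it suffices to check $P=1/2$. The first inequality becomes $(1-1/L)^{L-1}\le1/2$, which holds. The left side of the second becomes $1-(1-1/L)^L$. This equals $3/4<2^{-1/4}$ for $L=2$, and is at most $19/27<2^{-1/2}$ for $L\ge3$.

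Let $X$ be self-justifying, and put

$$R=\max_{i\in S}\frac{\sup X_i}{z_i},\qquad r=\min_{i\in S}\frac{\inf X_i}{z_i}.$$

We show that every $i\in S$ is secure, and that $r>0$ implies $r=R=1$. When we bound $R$ or $r$, the index $i$ attains the extremum, and $s\in\overline X$ is any profile in which $i$ makes the corresponding extreme offer. Steps 1 and 2 are needed only in the regular case.

*Step 1: $R\le1/(1-P)$, and everyone in $S$ is secure.* Suppose $R>1/(1-P)$. The profile $s$ lies below the profile equal to $Rz$ on $S$ and to $v_j$ elsewhere, with equality in coordinate $i$. That profile has ESS $p^*$, so $p_i(s)\ge p_i^*>0$. By (8) and (10),

$$T_i^+(s)\le v_ie(p_i^*)\le z_i/(1-P)<s_i.$$

This contradicts Lemma 3(a).

The same comparison now gives $C\le LU/(1-P)$ at all non-zero profiles lying weakly below a point of $\overline X$. For $k\in S$, (10) and (11) give $U<(1-P)v_k$. Choose $x$ with $\max\{\delta,U/(1-P)\}<x<v_k$. If $x$ were inactive against some $s_{-k}\in\overline X_{-k}$, then

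$$Lx\le C(x,s_{-k})=C(0,s_{-k})\le LU/(1-P),$$

which is false. So $k$ is secure.

*Step 2: if $r>0$, then $r\ge1-P$.* Suppose $0<r<1-P$. Since $s\ge rz$ with equality in coordinate $i$, we have $p_i(s)\le p_i^*$. Hence

$$T_i^-(s)\ge(1-P)v_ie(p_i^*)>(1-P)z_i>s_i,$$

contradicting Lemma 3(b).

It follows that $C\ge(1-P)LU>Lv_j$ on $\overline X$ for $j\notin S$. So nobody outside $S$ is active in a neighbourhood of $\overline X$.

*Step 3: if $r>0$, or if $S$ contains everyone, then $R\le1$.* Suppose $R>1$. As before, $p_i(s)\ge p_i^*>0$. Only members of $S$ are active near $s$, so Lemma 2(b) gives

$$T_i^+(s)\le T_i^S(s)\le T_i^S(Rz)=z_i<s_i.$$

This contradicts Lemma 3(a). If $S$ contains everyone, the offer $z_k$ now makes each $k$ secure. This supplies security for $K=2$.

*Step 4: if $r>0$, then $r\ge1$.* Suppose $0<r<1$. Then $rz\le s\le z$ on $S$, so $p_i=p_i(s)\le p_i^*$ and $C=C(s)\le LU$. By Lemma 3(b), it suffices to show $T_i^-(s)>s_i$. There are three cases.

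(i) All of $S$ is active at $s$. Then $T_i=T_i^S$ near $s$, and Lemma 2(b) gives $T_i^-(s)\ge T_i^S(rz)=z_i>s_i$.

(ii) Proposer $i$ is inactive. Then $T_i^-(s)=v_i>s_i$ by (8).

(iii) Proposer $i$ is active and some $j\in S$ is not. This is impossible for $K=2$, because $p_i\le p_i^*<1$. In the regular case, (2) and (11) give

$$f(p_i)=\frac C{s_i}\ge\frac{Ls_j}{s_i}\ge\frac{Lz_j}{z_i}=\frac{Lf(p_i^*)}{f(p_j^*)}\ge f(p_i^*)\,(1-P)^{-(L-1)/(2L)}.$$

By Lemma 1(d), $q_i^L\ge(q_i^*)^L/(1-P)\ge(q_i^*)^{L-1}$. Then (8) and (10) yield

$$T_i^-(s)\ge\frac{Lv_iq_i^L}{f(p_i)}>\frac{LU}{f(p_i)}\ge s_i.$$

This completes Step 4.

*Proof of (a).* If $\delta>0$, then $r>0$, so $X_i=\{z_i\}$ for $i\in S$. These offers are rationalisable, because together with any feasible offers outside $S$ they form an equilibrium by Lemma 2(c).

*Proof of (b).* Given a correlated equilibrium, let $Y_i$ be the support of its $i$th marginal. Let $X_i\subseteq Y_i$ consist of the offers whose conditional belief is carried by $Y_{-i}$ and which are best replies to that belief. This set has full measure, so $\overline{X_i}=Y_i$ and $X$ is self-justifying.

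It remains to show $r>0$ when $\delta=0$. By Lemma 4, $C\ge d$ almost surely, so offers of at most $d/L$ almost surely earn nothing. Each $i\in S$ is secure, and therefore makes such offers with probability zero. Thus $r>0$. ∎

For the game of [2] we obtain a full description.

**Theorem 2.** *Let $v_i=1$ for all $i$, and let $s^*$ be given by (1).*

*(a) If $0<\delta\le s^*$, the only rationalisable offer is $s^*$.*

*(b) If $0\le\delta\le s^*$, the point mass at $(s^*,\dots,s^*)$ is the only correlated equilibrium.*

*(c) If $\delta=0$, the set of rationalisable offers is $(0,s^*]$.*

*Proof.* At equal positive offers, the target is $(K-1)m'/(Kf-m')$ evaluated at $1/K$, which equals (1). By Lemma 2(c), $(s^*,\dots,s^*)$ is an equilibrium. It satisfies (6), so Theorem 1 gives (a) and (b).

For (c), Step 3 shows that no rationalisable offer exceeds $s^*$ and that everyone is secure. If a belief gives probability $\theta$ to $s_{-i}=0$, the zero offer earns $\theta m(1/K)$. For $\theta>0$ a tiny positive offer does better, and for $\theta=0$ a secure offer does. So zero is not rationalisable.

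Conversely, for $p\in[1/K,1)$ put $\hat p=(1-p)/(K-1)$ and

$$x(p)=e(p)\Big(1-\frac p{1+(K-1)a(\hat p)}\Big),\qquad y(p)=\frac{x(p)f(p)}{f(\hat p)}\in(0,x(p)].$$

By (2) and Lemma 2(c), $x(p)$ is the best reply when all rivals offer $y(p)$. The function $x$ is continuous, equals $s^*$ at $1/K$, and tends to zero as $p\to1$. It therefore takes every value in $(0,s^*]$, and the family $X_i=(0,s^*]$ is self-justifying. ∎

We close this section with conditions on the rewards under which Theorem 1 applies.

**Proposition 1.** *A pure equilibrium exists if $K=2$. A regular one exists in each of the following cases.*

*(a) $K,L\ge3$ and (7) holds.*

*(b) The market has $n$ copies of each of the fixed rewards $v_1,\dots,v_k$ and $L=n\ell$ responders, with $\ell\in\mathbb N$ fixed and $n$ large enough, and no $v_t$ equals the solution $u$ of $\sum_{t=1}^k\log^+(v_t/u)=\ell$.*

*Proof.* Fix a set $S$ of at least two proposers. On the simplex over $S$, put

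$$\Phi_i(p)=v_iq_i^{L-1}\Big(1-\frac{p_i}{1+\sum_{j\in S\setminus\{i\}}a(p_j)}\Big).$$

Apply Brouwer's theorem to the projection of $p+\Phi(p)$ onto the simplex. It gives $p$ and $U$ with $\Phi_i(p)\le U$, with equality whenever $p_i>0$. In particular $U>0$, and

$$v_iq_i^L\le U\ \text{ for }i\in S,\qquad U\le v_iq_i^{L-1}\ \text{ if }p_i>0.\tag{12}$$

Suppose that $p_i>0$ on $S$ and $v_j<U$ outside $S$. Then the offers $z_i=LU/f(p_i)$ on $S$, and zero elsewhere, form an equilibrium by Lemma 2(c). For $K=2$, take both proposers; (12) excludes $p_i=1$, so we are done.

(a) Let $S$ contain everyone, and let $\rho=\max v_i/\min v_i$. By (12), $q_j^L\le\rho(1-P)^{L-1}$ for all $j$. If $P>1/2$, then some $p_j<1/4$, so $\rho>(3/2)^L/2>(3/2)^{L-3}$, contrary to (7). Hence $P\le1/2$. Since $P\ge1/K$, (7) and Bernoulli's inequality give

$$q_j^L\le(1-P)^2\le(1-2P/L)^L.$$

So $Lp_j\ge2P$ for all $j$.

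(b) Let $S$ consist of the proposers with reward above $u$. One of them has $p_i\le1/n$, so (12) bounds $U$ away from zero. Then (12) gives $P=O(1/n)$ and $Lp_i=\log^+(v_i/U)+O(1/n)$ on $S$. Summing over $S$ and dividing by $n$,

$$\sum_{t:\,v_t>u}\log^+(v_t/U)=\ell+O(1/n).$$

Hence $U\to u$. On $S$ we get $Lp_i\to\log(v_i/u)>0$, while outside $S$ we have $v_j<u$. Since $P\to0$, condition (6) holds for large $n$. ∎

## Replicator Dynamics

We now let both sides evolve, so that responders need not start at their ESS. Fix $\delta>0$. At each offer profile $s$, the responders' strategy $\pi^t(s)$ follows

$$\dot\pi_j=\pi_j\Big(g_j-\sum_k\pi_kg_k\Big),\qquad g_j=s_jf(\pi_j)/L.$$

Proposer $i$ is drawn from a population with offer distribution $\mu_i^t$. Let $u_i^t(x)$ be the expectation of $(v_i-x)\,m(\pi_i^t(x,s_{-i}))$ under $\bigotimes_{j\ne i}\mu_j^t$. In integrated form, the proposers' replicator equation is

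$$\mu_i^t(dx)\propto\exp\Big(\int_0^tu_i^\tau(x)\,d\tau\Big)\mu_i^0(dx).$$

**Theorem 3.** *Assume the hypotheses of Theorem 1 with $\delta>0$. Let each $\mu_i^0$ have full support on $[\delta,v_i]$, and let $\pi^0$ be measurable with $\pi_j^0(s)\ge\gamma>0$ for all $j$ and $s$. Along every solution, $\pi^t\to p$ uniformly, and $\mu_i^t$ converges weakly to the point mass at $z_i$ for each $i\in S$.*

*Proof.* For the responders we use the standard potential and entropy argument (see [18]). Fix $s$. The function $\Psi(\pi)=L^{-1}\sum_js_j\int_0^{\pi_j}f$ has gradient $g$ and is non-decreasing along the flow. It is strongly concave with modulus $\delta/L$, and by (2) its maximiser on the simplex is $p=p(s)$. The relative entropy $H=\sum_jp_j\log(p_j/\pi_j)\ge0$ satisfies

$$\dot H=-(p-\pi)\cdot g\le-\big(\Psi(p)-\Psi(\pi)\big).$$

Integrating gives

$$\frac\delta{2L}\,\|\pi^t-p\|^2\le\Psi(p)-\Psi(\pi^t)\le\frac{\log(1/\gamma)}t,$$

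uniformly in $s$.

Let $X_i$ be the union of the supports of all weak limit points of $\mu_i^t$ as $t\to\infty$. By compactness, the $\mu_i^t$-mass of each neighbourhood of $\overline{X_i}$ tends to one.

Let $\mu_i^{t_n}\to\mu$ with $t_n\to\infty$. Along a subsequence, the averages $t_n^{-1}\int_0^{t_n}\bigotimes_{j\ne i}\mu_j^\tau\,d\tau$ converge to a belief $\nu$ on $\overline X_{-i}$. By the first part and uniform continuity of $\Pi_i$,

$$\frac1{t_n}\int_0^{t_n}u_i^\tau(x)\,d\tau\longrightarrow G(x):=\int\Pi_i(x,s_{-i})\,d\nu\quad\text{uniformly in }x.$$

For $\varepsilon>0$ and large $n$, it follows that

$$\mu_i^{t_n}\{G<\max G-3\varepsilon\}\le\frac{\exp(-\varepsilon t_n)}{\mu_i^0\{G>\max G-\varepsilon\}}.$$

The denominator is positive by full support. So $\mu$ is supported on best replies to $\nu$, and $X$ is self-justifying. Theorem 1(a) gives $X_i=\{z_i\}$ for $i\in S$. ∎

## Limits of Uniqueness

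The first example shows that regularity cannot be dropped from Theorem 1.

**Proposition 2.** *Let $K=4$, $L=2$, $v_1=v_2=v_3=1$ and $v_4=32/51+\eta^2$, with $\eta>0$ small. There is exactly one pure equilibrium, and all four proposers are active in it. There is also a correlated equilibrium on five profiles in which no proposer's offer is constant.*

*Proof.* Here $f=2-p$ and $a=2q$. When all four proposers are active, $T_i=v_i\tau(p_i)$, where

$$\tau(p)=e(p)\Big(1-\frac p{5+2p}\Big)$$

is strictly decreasing. Put $\sigma=\tau(1/3)=64/85$ and $u=5\sigma/6=32/51$.

*The pure equilibrium.* By Lemma 2(c), the probabilities $(p,p,p,1-3p)$ with $1/4\le p<1/3$ arise in an equilibrium if

$$v_4=\frac{\tau(p)f(p)}{\tau(1-3p)f(1-3p)}.$$

The right side is continuous, equals $1$ at $p=1/4$, and equals $u$ at $p=1/3$. So an equilibrium $z$ with everyone active exists.

Any pure equilibrium $s$ is a self-justifying family of singletons. Step 3 and case (i) of Step 4 do not use regularity when $S$ contains everyone. Step 3 gives $s\le z$ and makes everyone secure, hence active at $s$. Case (i) of Step 4 then gives $s\ge z$.

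*The five profiles.* Let $x=(1-8\eta)\sigma$ and $y=(1-\eta)\sigma$. Suppose the first three offers lie in $\{x,y\}$, and put $Y=\sum_{j\le3}1/s_j$. Proposer 4 is active exactly for offers $t>5/(2Y)$, and then earns

$$\frac{14Y}{(1+tY)^2}\,(v_4-t)\Big(t-\frac5{2Y}\Big).$$

Writing $t=(1-\lambda\eta)u$, the payoff is, uniformly over feasible offers,

$$\kappa\eta^2\big[\lambda(\lambda_0-\lambda)^++O(\eta)\big]\tag{13}$$

for a constant $\kappa>0$. Here $\lambda_0=8$ against $(x,x,x)$, $\lambda_0=1$ against $(y,y,y)$, and $\lambda_0=10/3$ against $(x,y,y)$.

Let $t_A$ and $t_B$ be the best replies in the first two cases. They have $\lambda=4+o(1)$ and $\lambda=1/2+o(1)$. Define

$$A=(x,x,x,t_A),\qquad B=(y,y,y,t_B),$$

$$I_1=(x,y,y,t_A),\qquad I_2=(y,x,y,t_A),\qquad I_3=(y,y,x,t_A).$$

At $A$ and $B$ everyone is active, so each $i\le3$ has $p_i<1/3$ and $T_i>\sigma>s_i$. The derivatives $\partial\Pi_i/\partial s_i$ there, denoted $\alpha_A$ and $\alpha_B$, are positive and tend to zero with $\eta$.

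At each $I_k$ proposer 4 is strictly inactive, since $4>10/3$. The targets of the others tend to $8/11<\sigma$. Their derivatives, denoted $-\beta_x$ and $-\beta_y$ according to their offer, tend to a negative limit.

Give $A,B,I_1,I_2,I_3$ probabilities proportional to

$$\beta_x/\alpha_A,\quad2\beta_y/\alpha_B,\quad1,\quad1,\quad1.$$

*Proposers 1 to 3.* These weights make the derivative of the conditional payoff vanish at both recommended offers.

Against fixed rivals, an active offer gives $p_i=2-(2n+1)/(1+s_iY')$, where $n$ rivals are active and $Y'$ is the sum of their reciprocal offers. This is concave between exits, and by (5) its slope drops at each exit. Thus $m(p_i)$ is concave and non-decreasing, and $\Pi_i$ is concave, over the active offers. Each recommendation is therefore optimal among the offers that are active in all five profiles.

All five profiles tend to $(\sigma,\sigma,\sigma,u)$. An offer that is inactive in one of them therefore earns $o(1)$ in all of them. The recommended offers earn $(1-\sigma)m(1/3)+o(1)$, so they are best replies.

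*Proposer 4.* The recommendation $t_B$ reveals $B$ and is optimal. Given $t_A$, the profile is $A$ with probability $1-o(1)$, so $t_A$ earns $\kappa\eta^2(16+o(1))$. An offer that is inactive at the $I_k$ cannot do better, by the choice of $t_A$. An offer that is active there has $\lambda\le10/3+O(\eta)$, so by (13) it earns at most $\kappa\eta^2(140/9+o(1))$. Since $140/9<16$, the offer $t_A$ is a best reply. ∎

Finally, a distribution is a *coarse correlated equilibrium* if no proposer gains in expectation by switching to a constant offer. Theorem 2(b) does not extend to this notion.

**Proposition 3.** *For unit rewards, $\delta=0$ and any $K,L\ge2$, there is a coarse correlated equilibrium in which offers below $s^*$ have positive probability.*

*Proof.* By (8) and $f(1/K)<L$, we have $s^*>(1-1/K)^L$. So we can choose $\varepsilon\in(0,s^*)$ with

$$x_0:=1-(1-\varepsilon)\,m(1/K)<s^*.$$

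Let everyone offer $\varepsilon$ with probability $\theta$, and $s^*$ otherwise. In the first event each proposer earns $1-x_0$, so a constant offer $x\ge x_0$ gains in neither event.

By Lemma 2(c), every offer $x<x_0$ loses at least a fixed positive amount in the second event. It gains at most one in the first. For small $\theta>0$, no constant offer is profitable. ∎
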